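\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Optimal Index Processes for Stochastic Gradient Descent\\ with Continuous Data Mix Slowly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic gradient process of Jin, Latz, Liu, and Sch\"onlieb is a gradient flow whose data point is moved by a Markov index process. For strongly convex targets, its stationary error vanishes with the learning rate $\e$. We determine how small this error can be made by choosing the index process well.

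Let the data be uniform on the $d$-dimensional torus and let the gradient have smoothness $s$ in the data. Consider all index processes that mix in time $\tau$ and visit $O(h^{-p})$ cells of side $h$ per unit time, where $p<d$. Jump processes have $p=0$, paths of bounded speed have $p=1$, and Brownian motion has $p=2$. We prove that the smallest worst-case error has the exact order
\[
\e+\e^{(1+\gamma)/2}+\e^{1/2}\tau^{-\gamma/2},\qquad \gamma=\frac{2s+p}{d-p}.
\]
Thus no such process has error $o(\sqrt\e)$ for all smooth targets, and fast mixing limits the attainable accuracy. An error of order $\e$ is possible precisely when $d\le 2(s+p)$ and $\tau\gtrsim\e^{-1/\gamma}$. One explicit process is optimal for all $\e$ and $s$ simultaneously. We also obtain matching bounds for decreasing learning rates.
\end{abstract}

\section{Introduction}

When a loss is an integral over a continuum of data, a stochastic gradient method needs a rule for moving through the data. One may draw independent samples, follow a diffusion, or scan the domain systematically. \citet{Jin} place such rules in one continuous-time framework and prove convergence whenever the rule forgets its initial state exponentially fast. Their experiments show that the rule affects the error, and that the most strongly autocorrelated rules they try perform worst. This leaves open which rule is best, and how much it can gain.

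We answer both questions up to constant factors. Although an arbitrary slowly mixing rule can be very poor, the best rules must mix slowly. A rule can only make up for the regions it has missed while it still remembers which regions they are. We first set up the problem and review what is known.

\subsection{Problem setting and state of the art}

Let $\T^d=\R^d/\Z^d$. The aim is to find the minimizer $\theta_*$ of
\[
\Phi(\theta):=\int_{\T^d}f(\theta,y)\dd y\qquad(\theta\in\R^K),
\]
where each $f(\cdot,y)$ is strongly convex. An \emph{index process} is a Markov process $(V_t)_{t\ge0}$ whose state determines the current data point $Y_t\in\T^d$. The state may contain further variables, such as a velocity or a clock. The \emph{stochastic gradient process with constant learning rate} $\e\in(0,1]$ solves
\begin{equation}\label{eq:sgpc}
\mathrm d\theta^\e_t=-\nabla_\theta f(\theta^\e_t,Y_{t/\e})\dd t .
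\end{equation}
We measure its long-run error by
\[
\rho(\e;V,f):=\limsup_{t\to\infty}\E\big[1\wedge\|\theta_t^\e-\theta_*\|\big].
\]
By strong convexity, this number does not depend on $\theta^\e_0$.

\citet{Latz} introduced \eqref{eq:sgpc} for finitely many data. \citet[Section~3.2]{Jin} allow Feller index processes on compact Polish spaces that couple exponentially fast. For small $\e$, they show that the law of $\theta_t^\e$ converges to a stationary measure, and $\rho$ is then the Wasserstein distance they use between this measure and the point mass at $\theta_*$. Their Proposition~3 states that $\rho\to0$ as $\e\to0$, without a rate.

In discrete time, error bounds for Markovian sampling deteriorate as the mixing time grows \citep{Duchi}, and this dependence is unavoidable for the worst chain \citep{Nagaraj,Sarkar}. For a given chain, the stationary fluctuations on the scale $\sqrt\e$ are well understood; see \citet{Seo}. It is also known that a well-chosen sampling pattern helps. Examples are quasi-Monte Carlo sequences \citep{Laruelle,Lu} and self-repellent walks on finite graphs \citep{Doshi}. Moreover, averages along a non-reversible chain can converge well before the chain mixes \citep{Chatterjee}. These results do not say what the best process with a given mixing time can achieve.

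The closest optimality results concern numerical integration. \citet{Bakhvalov} found the optimal randomized error $n^{-1/2-s/d}$ for $n$ evaluations of a function of smoothness $s$; see also \citet{Novak}. \citet{Ehler} give optimal deterministic rates for curves of prescribed length, and \citet{Beck} shows that a typical billiard path integrates a fixed set far more accurately than random sampling does. None of these involves a mixing constraint.

\subsection{This work}

Running an index process faster reduces its mixing time and has the same effect as reducing $\e$. To compare index processes, we therefore have to limit how much they move. We say that a process has \emph{roughness} $p$ if it visits $O(h^{-p})$ cells of side $h$ per unit time. Let $\tau$ bound its mixing time, and let $\nabla_\theta f(\theta_*,\cdot)$ have Sobolev smoothness $s$. For $d\ge1$, $0\le p<d$, and $s>0$, put
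\begin{equation}\label{eq:R}
R(\e,\tau):=\e+\e^{(1+\gamma)/2}+\e^{1/2}\tau^{-\gamma/2},\qquad \gamma:=\frac{2s+p}{d-p}.
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item We show that every such index process has error at least $cR(\e,\tau)$ on some smooth quadratic target. In particular, the function $\rho$ of \citet{Jin} cannot be $o(\sqrt\e)$ for all smooth targets, whichever of their processes with $p<d$ is used.
\item We construct a process that satisfies their assumptions and has error at most $CR(\e,\tau)$. It depends only on $d$, $p$, and $\tau$. The two bounds match without logarithmic factors (Theorem~\ref{thm:main}).
\item We deduce that the least worst-case asymptotic variance at mixing time $\tau$ has order $\tau^{-\gamma}$, and that reversible processes gain nothing from slow mixing (Corollary~\ref{cor:main}).
\item We extend both bounds to decreasing learning rates (Theorem~\ref{thm:dec}).
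\end{itemize}
For $p=0$, the middle term of \eqref{eq:R} is Bakhvalov's rate with $n=1/\e$, and we use his random bump functions in the lower bound. The main new points are the last term and a single Markov process that attains all three terms at every learning rate.

The $\mathcal C^2$ targets of \citet{Jin} correspond to $s=1$. For these, with $d>p$ and $\tau$ unrestricted, the result reads as follows.
\begin{center}
\begin{tabular}{l|c|l|c}
Motion of the data point & $p$ & Optimal error & Order $\e$ if and only if\\ \hline
Jumps at a bounded rate & $0$ & $\e+\e^{(d+2)/(2d)}$ & $d\le2$\\
Bounded speed & $1$ & $\e+\e^{(d+2)/(2d-2)}$ & $d\le4$\\
As rough as Brownian motion & $2$ & $\e+\e^{(d+2)/(2d-4)}$ & $d\le6$
\end{tabular}
\end{center}

Section~\ref{sec:index} defines the class of index processes and constructs the optimal ones. Sections~\ref{sec:const} and~\ref{sec:dec} treat constant and decreasing learning rates, and Section~\ref{sec:concl} concludes.

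\section{The index process: mixing time and roughness}\label{sec:index}

Let $(V_t)_{t\ge0}$ be a time-homogeneous c\`adl\`ag Markov process on a Polish space $S$, with transition kernels $P_t$, started from an invariant probability measure $\pi$. Let $Y_t$ be the image of $V_t$ under a continuous map $S\to\T^d$ that sends $\pi$ to the uniform measure. We write $\|\nu-\nu'\|_{\rm TV}=\sup_B|\nu(B)-\nu'(B)|$. Fix $0\le p<d$ and $A\ge1$, and let $\tau\ge1$.

\begin{assumption}[Mixing time]\label{as:mix}
For all $x,x'\in S$, we have $\|P_\tau(x,\cdot)-P_\tau(x',\cdot)\|_{\rm TV}\le1/2$.
\end{assumption}

\begin{assumption}[Roughness]\label{as:rough}
Divide $\T^d$ into $m^d$ cubes of side $1/m$, and let $N_m$ count those in which $(Y_t)_{0\le t\le1}$ spends positive time. Then $\E N_m\le Am^p$ for every $m\in\mathbb N$.
\end{assumption}

We denote by $\cV_\tau$ the class of index processes satisfying both assumptions. For $\tau=\infty$ we drop Assumption~\ref{as:mix} and read $\tau^{-\gamma/2}$ as zero. By submultiplicativity, Assumption~\ref{as:mix} gives $\|P_t(x,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor t/\tau\rfloor}$, so that
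\begin{equation}\label{eq:tv}
\int_0^\infty\sup_{x\in S}\|P_t(x,\cdot)-\pi\|_{\rm TV}\dd t\le2\tau .
\end{equation}
Every process admitted by \citet{Jin} satisfies Assumption~\ref{as:mix} with $\tau=1\vee\delta^{-1}\log(4C)$, where $C$ and $\delta$ are the constants of their Lemma~1.

From now on, $c$ and $C$ are positive constants that depend only on $d,p,s,A$ and the constant $L$ in Assumption~\ref{as:f} below. We write $\|\cdot\|$ for the Euclidean norm, $|k|$ for the maximum norm of $k\in\Z^d$, and $e_k(x)=\exp(2\pi\mathrm i\,k\cdot x)$. For a function $g$ with mean zero, $\|g\|_{H^s}^2:=\sum_{k\neq0}|k|^{2s}\|\hat g(k)\|^2$. For a random vector $X$, $\|X\|_{L^2}^2:=\E\|X\|^2$. Finally, we set
\[
q:=d-p,\qquad \alpha:=\max(0,1-\gamma),\qquad\text{and note that}\quad d+2s=q(1+\gamma).
\]

\subsection{Example 1: Jump processes, Lipschitz paths, and stable processes}

If $Y$ is piecewise constant and jumps at rate at most $\lambda$, then Assumption~\ref{as:rough} holds with $p=0$ and $A=1+\lambda$. If $Y$ is continuous with bounded speed, it holds with $p=1$.

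Now take a symmetric stable L\'evy process of index $p\in(0,2]$. The successive times it needs to move a distance $1/m$ are independent, and each is distributed as $m^{-p}$ times a fixed positive random variable. The expected number of such moves per unit time is therefore $O(m^p)$. So the bound in Assumption~\ref{as:rough} holds after projecting the process to the torus or folding it into a cube. This includes reflected Brownian motion, with $p=2$.

\subsection{Example 2: Tours of a randomly deformed grid}\label{sec:tour}

The optimal process runs through a grid in a well-spread order. After each tour, the grid is deformed afresh. We describe the deformation first, then the order, and then the process.

\subsubsection*{The deformation}

Let $\chi(x)=(\cos2\pi x_i,\sin2\pi x_i)_{i=1}^d\in\R^{2d}$, and define
\[
\Psi(x):=b+x+a\chi(x+b'),\qquad \Delta:=\det D\Psi,\qquad g^\Psi:=(g\circ\Psi)\,\Delta .
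\]
Here $a,b,b'$ are independent, $b$ and $b'$ are uniform on $\T^d$, and $a\in\R^{d\times2d}$ has a fixed smooth density $\varphi$. We take $\varphi$ supported in a closed ball so small that $D\Psi-I$ has operator norm at most $1/2$ and $1/2\le\Delta\le2$. Then $\Psi$ is a diffeomorphism of $\T^d$, so $\int\Delta=1$ and $\int g^\Psi=\int g$.

The deformation spreads each Fourier mode over the modes of comparable size. Random dilations of $\R^d$ play this role in the cubature rules of \citet{Krieg} and \citet{Ullrich}, from which we take the idea.

\begin{lemma}\label{lem:spread}
Let $g$ be continuous with mean zero and $\|g\|_{H^s}\le1$. For every finite measure $\nu$ on $\T^d$,
\[
\E\Big\|\int g^\Psi\dd\nu\Big\|^2\le C\sup_{j\ge1}\;2^{-j(d+2s)}\sum_{0<|k|<2^j}|\hat\nu(k)|^2 .
\]
\end{lemma}

\begin{proof}
The law of the random function $g^\Psi$ is invariant under translations. Averaging over translations and applying Parseval's identity gives
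\[
\E\Big\|\int g^\Psi\dd\nu\Big\|^2=\sum_{k\ne0}\E\|\widehat{g^\Psi}(k)\|^2\,|\hat\nu(k)|^2 .
\]
Parseval's identity in the variable $b$ gives $\E\|\widehat{g^\Psi}(k)\|^2=\sum_{\ell\neq0}\|\hat g(\ell)\|^2\,\E|B(\ell,k)|^2$, where
\[
B(\ell,k):=\int_{\T^d}e_\ell\big(x+a\chi(x+b')\big)\,e_{-k}(x)\,\Delta(x)\dd x .
\]
The modulus of $B(\ell,k)$ does not depend on $b'$, so we may set $b'=0$. We claim that
\begin{equation}\label{eq:B}
\E|B(\ell,k)|^2\le C|k|^{-d}\min(1,|\ell|/|k|)^{2s+1}\qquad(k,\ell\neq0).
\end{equation}
Expanding the square yields
\[
\E|B(\ell,k)|^2\le\iint\Big|\int\varphi(a)\Delta(x)\Delta(x')\,e_\ell\big(a(\chi(x)-\chi(x'))\big)\dd a\Big|\dd x\dd x'.
\]
The function $a\mapsto\varphi(a)\Delta(x)\Delta(x')$ has fixed compact support, and its derivatives are bounded uniformly in $x,x'$. The inner integral is its Fourier transform at a matrix of norm $\|\ell\|\,\|\chi(x)-\chi(x')\|\ge|\ell|\operatorname{dist}(x,x')$. It is therefore at most $C(1+|\ell|\operatorname{dist}(x,x'))^{-d-1}$ in modulus. Hence $\E|B(\ell,k)|^2\le C|\ell|^{-d}$, which proves \eqref{eq:B} for $|k|\le3\sqrt d\,|\ell|$.

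If $|k|>3\sqrt d\,|\ell|$, then the phase in $B(\ell,k)$, divided by $2\pi|k|$, has gradient $(D\Psi^{\top}\ell-k)/|k|$. This vector field is periodic, has norm at least $1/2$, and has uniformly bounded derivatives. Repeated integration by parts gives $|B(\ell,k)|\le C|k|^{-d-2s-1}$, and \eqref{eq:B} follows.

By \eqref{eq:B},
\[
\sum_{j\ge1}2^{j(d+2s)}\max_{2^{j-1}\le|k|<2^j}\E\|\widehat{g^\Psi}(k)\|^2
\le C\sum_{\ell\ne0}\|\hat g(\ell)\|^2\sum_{j\ge1}2^{2js}\min(1,2^{-j}|\ell|)^{2s+1}\le C,
\]
because the last sum over $j$ is at most $C|\ell|^{2s}$. Splitting the first display of the proof into the shells $2^{j-1}\le|k|<2^j$ proves the lemma.
\end{proof}

\subsubsection*{The order}

Fix $J\ge1$. A point of the grid $2^{-J}\Z^d/\Z^d$ is given by $dJ$ binary digits. We list the first digits of all $d$ coordinates, then the second digits, and so on. The $i$-th digit in this list is called \emph{fast} if $\lfloor ip/d\rfloor>\lfloor(i-1)p/d\rfloor$, and \emph{slow} otherwise. Among the first $dj$ digits, $p_j:=\lfloor pj\rfloor$ are fast and $q_j:=dj-p_j$ are slow. Note that $qj\le q_j<qj+1$.

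Put $n:=2^{q_J}\ge2$. For $r\in[0,n)$ with binary expansion $r=\sum_ir_i2^i$, let $Z(r)$ be the grid point whose slow digits are $r_0,r_1,\dots,r_{q_J-1}$ and whose fast digits are $r_{-1},r_{-2},\dots,r_{-p_J}$, in this order. The path $Z$ visits every grid point once, for a time $2^{-p_J}$. For $d=1$ and $p=0$ it is the sequence of \citet{Corput}. For $j\le J$, the dyadic cube of side $2^{-j}$ containing $Z(r)$ corresponds bijectively to the digits $r_i$ with $-p_j\le i<q_j$.

For an interval $I\subset[0,n)$, let $\nu_I$ be the image of Lebesgue measure on $I$ under $Z$.

\begin{lemma}\label{lem:order}
\begin{itemize}
\item[(i)] If $1\le j\le J$ and the endpoints of $I$ are multiples of $2^{q_j}$, then $\hat\nu_I(k)=0$ for $0<|k|<2^j$.
\item[(ii)] For $g$ as in Lemma~\ref{lem:spread} and every interval $I\subset[0,n)$,
\[
\E\Big\|\int_Ig^\Psi(Z(r))\dd r\Big\|^2\le C|I|^{\alpha},\qquad
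\E\Big\|\int_0^ng^\Psi(Z(r))\dd r\Big\|^2\le Cn^{1-\gamma}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Call the intervals $[i2^{q_j},(i+1)2^{q_j})$ the $j$-blocks. If $r$ is uniform on a $j$-block, the digits $r_i$ with $-p_j\le i<q_j$ are fair coins, independent of each other and of all other digits. So $Z(r)$ is the sum of a uniform point of $2^{-j}\Z^d/\Z^d$ and an independent remainder. This proves (i). It also shows that, during a $j$-block, $Z$ spends time $2^{-p_j}$ in each dyadic cube of side $2^{-j}$.

For (ii), let $h$ be the uniform probability density on $[0,2^{-j-1})^d$. Then $|\hat h(k)|\ge(2/\pi)^d$ for $|k|<2^j$. By Parseval's identity,
\begin{equation}\label{eq:sieve}
\sum_{|k|<2^j}|\hat\nu_I(k)|^2\le C\int(\nu_I*h)^2\le C\,|I|\sup(\nu_I*h)\le C\,|I|\,2^{dj}\max_Q\nu_I(Q),
\end{equation}
where $Q$ runs over the dyadic cubes of side $2^{-j}$. We use this to bound the $j$-th term of the supremum in Lemma~\ref{lem:spread}.

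If $j>J$, then $\nu_I(Q)\le2^{-p_J}$, so the term is at most $C|I|2^{-2sj-pJ}\le C|I|n^{-\gamma}$. If $j\le J$, then by (i) we may remove all complete $j$-blocks from $I$. At most two intervals remain, each inside one $j$-block. Applying \eqref{eq:sieve} to them bounds the term by $Cx^{-\gamma}\min(|I|,x)$, where $x=2^{qj}$. The bound for $j>J$ has the same form with $x=n$. Since $x^{-\gamma}\min(|I|,x)\le|I|^\alpha$ for all $x\ge1$, the first estimate follows. For $I=[0,n)$ the terms with $j\le J$ vanish, which gives the second.
\end{proof}

\subsubsection*{The process}

Let $x_1,\dots,x_{2^{dJ}}$ be the successive values of $Z$. A \emph{tour} draws, independently, a deformation $\Psi$, a factor $\sigma$ uniform on $[1,2]$, and exponential \emph{pauses} $\zeta_1,\dots,\zeta_{2^{dJ}}$ of mean $2^{-dJ-n-4}$. It visits $\Psi(x_1),\Psi(x_2),\dots$ in turn and remains at $\Psi(x_i)$ for the time
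\[
\sigma\,2^{-p_J}\Delta(x_i)+\zeta_i .
\]
We call the first summand the \emph{scheduled stay}. The \emph{tour process} performs independent tours one after another. The factor $\sigma$ prevents periodicity. The pauses serve only to make the process Feller. Their sum $\zeta$ satisfies $\E\zeta=2^{-n-4}$, $\E\zeta^2\le4^{-n}$, and $\E\zeta^3\le8^{-n}$.

The state of the process is $(a,b,b',\sigma,i,\vartheta)$, where $\vartheta\in[0,1]$ is the elapsed fraction of the scheduled stay and remains at $1$ during the pause. The state space is compact, and the data point $\Psi(x_i)$ is a continuous function of the state.

\begin{prop}\label{prop:tour}
There are $A_0$ and $\tau_0$, depending only on $d$, with the following property. Let $A\ge A_0$ and $\tau_0\le\tau<\infty$. For a suitable $J=J(d,p,\tau)$, the tour process belongs to $\cV_\tau$ and satisfies Assumption~1 of \citet{Jin}. Moreover, for every $s>0$, every $g$ as in Lemma~\ref{lem:spread}, and every $T>0$,
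\begin{equation}\label{eq:avg}
\E\Big\|\int_0^Tg(Y_v)\dd v\Big\|^2\le C\big(1+T^\alpha+T\tau^{-\gamma}\big).
\end{equation}
\end{prop}

\begin{proof}
(i) \textbf{Checkpoints.} The $i$-th column of $D\Psi$ is a trigonometric polynomial of degree one in the $i$-th coordinate alone. Hence $\Delta$ contains only frequencies $|k|\le1$. Its mean is one, so Lemma~\ref{lem:order}(i) with $j=1$ gives
\[
\int_0^r\Delta(Z(r'))\dd r'=r\qquad\text{whenever $r$ is a multiple of }2^{q_1}.
\]
The instants at which a tour reaches these values of $r$ are its \emph{checkpoints}. Measured from the start of the tour, they equal $\sigma r$ plus the earlier pauses, so they do not depend on $\Psi$. In particular, a tour lasts $\sigma n+\zeta$, and consecutive checkpoints are at most $2^{d+1}+\zeta$ apart.

(ii) \textbf{Feller property.} Run the process from different initial states with the same pauses and the same later tours. The jump times depend continuously on the initial state, and their laws have no atoms. So, for fixed $t$, the state at time $t$ is almost surely continuous at any given initial state. By dominated convergence, $P_t$ preserves continuous functions. Since the paths are right-continuous, the process is Feller.

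(iii) \textbf{Mixing.} From any initial state, the current tour and the next seven are completed at a time $n(\sigma_1+\dots+\sigma_7)+X$. Here $X\ge0$ is independent of the factors $\sigma_1,\dots,\sigma_7$ and is at most $2n$ plus the pauses of eight tours. Thus $\Prb(X\le3n)\ge1/2$. The density of $\sigma_1+\dots+\sigma_7$ is bounded away from zero on $[8,12]$. Hence the completion time has density at least $c_1/n$ on $[11n,12n]$, with an absolute constant $c_1>0$. It follows that
\[
P_{12n}(x,\cdot)\ge c_1\nu_0\qquad(x\in S),
\]
where $\nu_0$ is the law of a fresh tour at an independent uniform time in $[0,n]$.

This Doeblin condition gives a unique invariant measure, and Assumption~\ref{as:mix} for all $\tau\ge C_0n$, with $C_0$ absolute. It also gives the coupling required by \citet{Jin}. In each period of length $12n$, toss one coin with success probability $c_1$ for all copies of the process. On success, send them to a common state with law $\nu_0$. On failure, use the residual kernel. Fill in the paths by their conditional laws. The meeting time then has an exponential tail, uniformly in the initial state.

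We set $\tau_0:=2^dC_0$ and take the largest $J$ with $C_0n\le\tau$. Since $n\le2^d$ for $J=1$, and increasing $J$ by one multiplies $n$ by at most $2^d$, this is possible and gives $n\ge\tau/\tau_0$.

(iv) \textbf{The stationary process.} As for any regenerative process, the stationary version arises by biasing the tour that covers time $0$ by its length and placing the origin uniformly in it \citep[Chapter~VI]{Asmussen}. Let $\mathcal T$ be generated by all factors $\sigma$, all pauses, and the position of the origin. By (i), the checkpoints are $\mathcal T$-measurable, and given $\mathcal T$ the deformations are independent with their original law. The shift $b$ affects no holding time. Therefore each $Y_v$ is uniform given $\mathcal T$. The total pause of the tour covering a fixed time has second moment
\[
\E[\zeta^2(\sigma n+\zeta)]\big/\E[\sigma n+\zeta]\le C4^{-n}.
\]

(v) \textbf{Roughness.} A unit time interval meets at most two tours. Since $\sigma\Delta\ge1/2$, the steps that it meets in either tour correspond to an $r$-interval of length at most $4$. On each interval $[i,i+1)$, the path $Z$ meets at most $2^{pj}$ dyadic cubes of side $2^{-j}$, for every $j\ge0$. Choose $j$ with $m\le2^j<2m$. As $\Psi$ is $3/2$-Lipschitz, we obtain $N_m\le A_0m^p$ for every path.

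(vi) \textbf{Time averages.} The parts of $[0,T]$ before its first checkpoint and after its last one lie in the gaps between checkpoints that contain $0$ and $T$. If there is no checkpoint, all of $[0,T]$ lies in such a gap. By (i), (iv), and Minkowski's inequality given $\mathcal T$, these parts contribute at most $C$ to the $L^2$ norm of the integral.

Split the rest according to tours. A tour contributes
\[
\sigma\int_Ig^\Psi(Z(r))\dd r+\sum_{i\,:\,x_i\in Z(I)}\zeta_i\,g(\Psi(x_i)),
\]
where $I$ is a $\mathcal T$-measurable interval with $|I|\le T$. Given $\mathcal T$, these contributions are independent. They are centered, as one sees by averaging over $b$. The sum over $i$ has conditional $L^2$ norm at most $\zeta$. At most two of the tours have $I\ne[0,n)$, and at most $T/n$ have $I=[0,n)$. Only the tour covering $0$ and the next $\lfloor T/n\rfloor+1$ tours can occur. Lemma~\ref{lem:order}(ii) thus bounds the total second moment by
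\[
C\Big(T^\alpha+\frac Tn\,n^{1-\gamma}+\Big(2+\frac Tn\Big)4^{-n}\Big).
\]
Since $4^{-n}\le Cn^{-\gamma}$ and $n\ge\tau/\tau_0$, this proves \eqref{eq:avg}.
\end{proof}

\subsection{Example 3: A randomly deformed linear flow}

If no mixing is required, smooth paths suffice for $p=1$. Let $d\ge2$ and $\kappa:=(1,2^{1/d},\dots,2^{(d-1)/d})$. Draw $\Psi$ once, draw $x_0$ with density $\Delta$, and solve $\dot x_t=\kappa/\Delta(x_t)$. This flow preserves the measure $\Delta(x)\dd x$. Hence $V_t=(a,b,b',x_t)$ is stationary, and $Y_t=\Psi(x_t)$ is uniform. The paths of $Y$ are smooth, with speed at most $6\sqrt d$.

\begin{prop}\label{prop:flow}
This process satisfies \eqref{eq:avg} with $p=1$ and $\tau=\infty$.
\end{prop}

\begin{proof}
For $k\ne0$, the number $k\cdot\kappa$ is a non-zero algebraic integer in a field of degree $d$. Its norm is at least one in modulus and its conjugates are $O(|k|)$, so $|k\cdot\kappa|\ge c|k|^{-q}$, where $q=d-1$. Thus the numbers $k\cdot\kappa$ with $|k|<2^j$ are $c2^{-qj}$-separated. Let $\nu$ be the image of Lebesgue measure on $[0,T]$ under $r\mapsto r\kappa$. Then $|\hat\nu(k)|\le\min(T,|k\cdot\kappa|^{-1})$, and so
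\[
\sum_{0<|k|<2^j}|\hat\nu(k)|^2\le C\sum_{i\ge1}\min(T,2^{qj}/i)^2\le C2^{qj}\min(T,2^{qj}).
\]
Since $\Delta\le2$, replacing $x_0$ by an independent uniform point costs at most a factor $2$ in second moments. Lemma~\ref{lem:spread}, applied to the translates of $\nu$, now gives
\[
\E\Big\|\int_0^Tg^\Psi(x_0+r\kappa)\dd r\Big\|^2\le CT^\alpha .
\]
The integral equals $\int_0^{T'}g(Y_v)\dd v$ with $T'=\int_0^T\Delta(x_0+r\kappa)\dd r$. The function $\Delta$ has mean one and only frequencies $|k|\le1$, so $|T'-T|\le C$. Replacing $T'$ by $T$ therefore changes the integral by at most $\int_{v\ge0,\,|v-T|\le C}\|g(Y_v)\|\dd v$, whose $L^2$ norm is bounded.
\end{proof}

\section{Stochastic gradient processes with constant learning rate}\label{sec:const}

We denote by $\cF_s$ the class of targets with the following properties, where $s>0$ and $L\ge1$ are fixed.

\begin{assumption}\label{as:f}
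The functions $f$, $\nabla_\theta f$, and $\nabla_\theta^2f$ are continuous on $\R^K\times\T^d$, and $I\preceq\nabla^2_\theta f\preceq LI$. The function $g:=-\nabla_\theta f(\theta_*,\cdot)$, which has mean zero, satisfies $\|g\|_{H^s}\le1$.
\end{assumption}

After rescaling $f$ and $\theta$, every target on $\R^K\times\T^d$ that satisfies Assumptions~2 and~3 of \citet{Jin} lies in $\cF_1$, for some $L$.

So that they can be reused in Section~\ref{sec:dec}, we prove the two main estimates for a time-dependent learning rate $1/\mu(t)$. Call a continuously differentiable function $\mu$ \emph{admissible} if $\mu\ge1$ and $0\le\mu'\le\mu/2$. Consider
\begin{equation}\label{eq:sgpd}
\mathrm d\xi_t=-\nabla_\theta f(\xi_t,Y_{\beta(t)})\dd t,\qquad\beta(t):=\int_0^t\mu(u)\dd u .
\end{equation}
The choice $\mu\equiv1/\e$ gives \eqref{eq:sgpc}. Both estimates pass through the linear process
\begin{equation}\label{eq:z}
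z_t:=\int_0^t\exp(u-t)\,g(Y_{\beta(u)})\dd u=\int_0^{\beta(t)}w_t(v)\,g(Y_v)\dd v,
\qquad w_t(\beta(u)):=\frac{\exp(u-t)}{\mu(u)} .
\end{equation}
For admissible $\mu$, the weight $w_t$ is increasing.

\subsection{An upper bound from time averages}

Bounds on averaged gradient errors lead to bounds on the optimization error; in discrete time, see \citet{Laruelle} and \citet{Lu}. We need the following form of this principle.

\begin{prop}\label{prop:upper}
Let $f\in\cF_s$ and let $\mu$ be admissible. Suppose that $\|\int_0^Tg(Y_v)\dd v\|_{L^2}\le\Gamma(T)$ for all $T>0$, where $\Gamma$ is non-decreasing and $\Gamma(xT)\le(1+x)\Gamma(T)$ for all $x,T>0$. Then
\[
\|\xi_t-\theta_*\|_{L^2}\le\exp(-t)\|\xi_0-\theta_*\|_{L^2}+C\,\frac{\Gamma(\mu(t))}{\mu(t)} .
\]
\end{prop}

\begin{proof}
Put $W(u)=\exp(u-t)/\mu(u)$ and $X(u)=\int_{\beta(u)}^{\beta(t)}g(Y_v)\dd v$. Integration by parts gives
\[
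z_t=W(0)X(0)+\int_0^tW'(u)X(u)\dd u .
\]
Admissibility implies $\mu(u)\le\mu(t)\le\exp((t-u)/2)\mu(u)$ for $u\le t$. Together with stationarity, this yields
\[
0\le W'(u)\le W(u)\le\frac{\exp(-(t-u)/2)}{\mu(t)},\qquad\|X(u)\|_{L^2}\le(1+t-u)\,\Gamma(\mu(t)).
\]
Hence $\|z_t\|_{L^2}\le C\Gamma(\mu(t))/\mu(t)$ for every $t$.

Let $x_t=\xi_t-\theta_*$ and $H_t=\int_0^1\nabla_\theta^2f(\theta_*+rx_t,Y_{\beta(t)})\dd r$. For almost every $t$, we have $\dot x_t=-H_tx_t+g(Y_{\beta(t)})$ and $\dot z_t=-z_t+g(Y_{\beta(t)})$. Thus
\[
\frac{\mathrm d}{\mathrm dt}(x_t-z_t)=-H_t(x_t-z_t)-(H_t-I)z_t .
\]
Since $I\preceq H_t\preceq LI$, Gr\"onwall's inequality gives
\[
\|x_t-z_t\|\le\exp(-t)\|x_0\|+L\int_0^t\exp(u-t)\|z_u\|\dd u .
\]
Take $L^2$ norms and use $\Gamma(\mu(u))/\mu(u)\le\exp((t-u)/2)\,\Gamma(\mu(t))/\mu(t)$.
\end{proof}

\subsection{A lower bound for every index process}

In a time window of length $T$, a process of roughness $p$ misses most cells of side $cT^{-1/q}$. Its occupation times therefore differ from their means by order $T$ in total. What happens in the window can change the expected later occupation times by only $O(\tau)$. If $T$ is a large multiple of $\tau$, each window thus leaves an error that cannot be repaired. We add up these errors with a martingale decomposition in the manner of \citet{Gordin}.

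We use two classical inequalities. If $\omega$ is a vector of $N$ independent uniform signs, Khintchine's inequality gives
\begin{equation}\label{eq:khin}
\E|\langle\omega,x\rangle|\ge\|x\|/\sqrt3\ge\|x\|_1/\sqrt{3N}\qquad(x\in\R^N),
\end{equation}
where $\|x\|_1=\sum_i|x_i|$. For a real martingale $X_0,\dots,X_M$, the weak-type inequality of \citet[Theorem~3.1]{Burkholder} gives
\begin{equation}\label{eq:burk}
\lambda\,\Prb\Big(\sum_{j=1}^M(X_j-X_{j-1})^2\ge\lambda^2\Big)\le3\,\E|X_M|\qquad(\lambda>0).
\end{equation}

\begin{prop}\label{prop:lower}
Let $0<\e\le1$ and $1\le\tau\le\infty$. There is a finite set $\cF^{\e,\tau}\subset\cF_s$ of smooth quadratic targets with $\theta_*=0$ such that the following holds. If $V\in\cV_\tau$, $\mu$ is admissible, $\mu(t)=1/\e$, and $\xi_0=0$, then
\[
\max_{f\in\cF^{\e,\tau}}\ \max_{t\le t'\le t+1}\E\big[1\wedge\|\xi_{t'}\|\big]\ge cR(\e,\tau).
\]
For $\e\le1/(96\tau)$, the lower bound $c\e^{1/2}\tau^{-\gamma/2}$ already holds on a subset that does not depend on $\e$.
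\end{prop}

\begin{proof}
(i) \textbf{The targets.} Given $T\ge1$, put $m:=\lceil(2^{d+4}AT)^{1/q}\rceil$ and $N:=m^d$. Then
\begin{equation}\label{eq:scale}
m^{-s}N^{-1/2}\ge c\,T^{-(1+\gamma)/2}.
\end{equation}
Fix a smooth $\psi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. Rescaling by $m$ gives a partition of unity $\psi_1,\dots,\psi_N$ on $\T^d$ with $\int\psi_i=1/N$. Each cube in Assumption~\ref{as:rough} meets the supports of at most $2^d$ of these functions. For $\omega\in\{-1,1\}^N$, define
\[
G:=(\psi_i-1/N)_{i=1}^N,\qquad g_\omega:=c_0m^{-s}\langle\omega,G\rangle,\qquad f_\omega(\theta,y):=\tfrac12\|\theta-g_\omega(y)\mathbf u\|^2,
\]
where $\mathbf u\in\R^K$ is a unit vector. The derivatives of $g_\omega$ of order $r\le\lceil s\rceil$ are bounded by $Cc_0m^{r-s}$. Interpolating between the orders $0$ and $\lceil s\rceil$ gives $\|g_\omega\|_{H^s}\le Cc_0$. We fix $c_0$ so that $\|g_\omega\|_{H^s}\le1$ and $|g_\omega|\le1$.

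Then $f_\omega\in\cF_s$ and $\xi_t=z_t\mathbf u$, where $z_t$ is given by \eqref{eq:z} with $g=g_\omega$. Since $|z_t|\le1$, it suffices to bound $\E|z_{t'}|$ from below. We do so with $\omega$ uniform and independent of $V$; some fixed $\omega$ then satisfies the same bound. The set $\cF^{\e,\tau}$ consists of the $f_\omega$ for the at most three values of $T$ used below.

(ii) \textbf{Sparse windows.} Call a time interval $I$ of length $T$ \emph{sparse} if $\int_I\psi_i(Y_v)\dd v>0$ for at most $N/2$ indices $i$. By Assumption~\ref{as:rough} and stationarity, the expected number of such indices is at most $2^d\cdot2TAm^p\le N/8$. So each fixed $I$ is sparse with probability at least $3/4$.

For $t\le t'\le t+1$, the weight $w_{t'}$ is increasing and so takes values in $[\e/3,\e]$ on $[\beta(t),\beta(t')]$. If $I$ is a sparse subinterval of this interval, then
\begin{equation}\label{eq:sparse}
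\Big\|\int_Iw_{t'}(v)G(Y_v)\dd v\Big\|_1\ge\int_Iw_{t'}(v)\dd v\ge\frac{\e T}3 .
\end{equation}
Indeed, the entries of the vector on the left sum to zero, and at least $N/2$ of them equal $-N^{-1}\int_Iw_{t'}$.

(iii) \textbf{One window.} Let $1\le T\le1/\e$, and define $t'\le t+1$ by $\beta(t')=\beta(t)+T$. Then
\[
z_{t'}-\exp(t-t')z_t=c_0m^{-s}\Big\langle\omega,\int_{\beta(t)}^{\beta(t')}w_{t'}(v)G(Y_v)\dd v\Big\rangle .
\]
By \eqref{eq:khin}, \eqref{eq:sparse}, and \eqref{eq:scale}, we obtain $\E|z_t|+\E|z_{t'}|\ge c\e T^{(1-\gamma)/2}$. The choices $T=1$ and $T=1/\e$ give the first two terms of $R$. If $96\tau>1/\e$, the third term is at most a constant times the second, and the proof is complete.

(iv) \textbf{Many windows.} Suppose now that $T:=96\tau\le1/\e$. Let $M:=\lfloor1/(\e T)\rfloor\ge1/(2\e T)$ and $v_j:=\beta(t)+jT$ for $0\le j\le M$, so that $v_M\le\beta(t+1)$. Write $w=w_{t+1}$ and
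\[
O:=\int_0^{\beta(t+1)}w(v)G(Y_v)\dd v,\qquad O_j:=\E[O\mid V_v,\ v\le v_j].
\]
Then $z_{t+1}=c_0m^{-s}\langle\omega,O\rangle$. Since the $\psi_i$ form a partition of unity,
\[
\big\|\E[G(Y_v)\mid V_0=x]\big\|_1\le2\|P_v(x,\cdot)-\pi\|_{\rm TV}.
\]
The Markov property and \eqref{eq:tv} therefore give
\[
\Big\|O_j-\int_0^{v_j}w(v)G(Y_v)\dd v\Big\|_1\le4\e\tau=\frac{\e T}{24}.
\]
Let $D_j:=O_j-O_{j-1}$. Whenever $[v_{j-1},v_j]$ is sparse, \eqref{eq:sparse} yields
\[
\|D_j\|_1\ge\frac{\e T}3-\frac{\e T}{12}=\frac{\e T}4 .
\]
By Markov's inequality, with probability at least $1/2$, at least half of the $M$ windows are sparse. On this event,
\[
\Lambda:=\sum_{j=1}^M\|D_j\|\ge\frac{M\e T}{8\sqrt N}.
\]
Given $V$, the variable $\sum_j|\langle\omega,D_j\rangle|$ has mean at least $\Lambda/\sqrt3$ and $L^2$ norm at most $\Lambda$. By the Paley--Zygmund inequality, it is at least $\Lambda/(2\sqrt3)$ with conditional probability at least $1/12$. The Cauchy--Schwarz inequality now gives
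\[
\Prb\bigg(\Big(\sum_{j=1}^M\langle\omega,D_j\rangle^2\Big)^{1/2}\ge\frac{\sqrt M\,\e T}{16\sqrt{3N}}\bigg)\ge\frac1{24}.
\]
The sequence $\langle\omega,O_j\rangle$ is a martingale once $\omega$ is added to the initial $\sigma$-algebra. By \eqref{eq:burk},
\[
\E|\langle\omega,O\rangle|\ge\E|\langle\omega,O_M\rangle|\ge c\sqrt{\e T/N}.
\]
With \eqref{eq:scale}, we conclude that $\E|z_{t+1}|\ge c\e^{1/2}T^{-\gamma/2}$. This is the third term of $R$, and the targets used for it do not depend on $\e$.
\end{proof}

\subsection{The optimal error}

We can now combine the two estimates.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $0\le p<d$, $s>0$, and $A\ge A_0$. For all $0<\e\le1$ and $\tau_0\le\tau\le\infty$,
\[
cR(\e,\tau)\le\inf_{V\in\cV_\tau}\ \sup_{f\in\cF_s}\rho(\e;V,f)\le CR(\e,\tau).
\]
For $\tau<\infty$, the tour process attains the upper bound for all $\e$ and $s$, even in root mean square. For $\tau=\infty$ and $p=1$, so does the smooth process of Example~3.
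\end{theorem}

\begin{proof}
Let $V\in\cV_\tau$, and apply Proposition~\ref{prop:lower} with $\mu\equiv1/\e$ at the times $t=1,2,\dots$. One of the finitely many targets attains the maximum infinitely often. This proves the lower bound.

For the upper bound, Propositions~\ref{prop:tour} and~\ref{prop:flow} allow us to apply Proposition~\ref{prop:upper} with
\[
\Gamma(T)=C\big(1+T^{\alpha/2}+T^{1/2}\tau^{-\gamma/2}\big),
\]
and $\e\Gamma(1/\e)\le CR(\e,\tau)$. We enlarge $A_0$, if necessary, so that Example~3 satisfies Assumption~\ref{as:rough}. For $\tau=\infty$ and general $p$, use the tour process with mixing time $\tau_0/\e$, and note that $R(\e,\tau_0/\e)\le CR(\e,\infty)$.
\end{proof}

In particular, the optimal error is $O(\e)$ as $\e\to0$ exactly when $\gamma\ge1$, that is, $d\le2(s+p)$, and $\tau$ grows at least like $\e^{-1/\gamma}$.

For targets whose gradient is Lipschitz in the data, the case $s=1$ of the theorem also holds on the cube $[0,1]^d$, with a larger $A_0$. The lower bound carries over because its targets are periodic and $c_0$ can be chosen to make them $1$-Lipschitz. For the upper bound, compose $Y$ with the map $x\mapsto(2\operatorname{dist}(x_i,\Z))_{i=1}^d$, which is Lipschitz and sends the uniform measure on the torus to that on the cube. Thus, on an interval and with $p=0$, as for the jump process in the regression example of \citet{Jin}, the optimal error has order $\e+\sqrt\e/\tau$.

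We next record some consequences for a fixed index process. For $\tau<\infty$ and a continuous real function $g$ with mean zero, write
\[
\operatorname{avar}(V,g):=\lim_{T\to\infty}\frac1T\,\E\Big(\int_0^Tg(Y_v)\dd v\Big)^2 .
\]

\begin{corollary}\label{cor:main}
Let $A\ge A_0$ and $\tau_0\le\tau<\infty$.
\begin{itemize}
\item[(i)] For every $V\in\cV_\tau$ and $f\in\cF_s$, we have $\rho(\e;V,f)\le C\|g\|_\infty\sqrt{\e\tau}$. For every $V\in\cV_\tau$, there is a smooth quadratic $f\in\cF_s$ with
\[
\limsup_{\e\to0}\ \e^{-1/2}\rho(\e;V,f)\ge c\tau^{-\gamma/2}.
\]
\item[(ii)] We have $c\tau^{-\gamma}\le\inf_{V\in\cV_\tau}\sup_{\|g\|_{H^s}\le1}\operatorname{avar}(V,g)\le C\tau^{-\gamma}$.
\item[(iii)] If $V\in\cV_\infty$ is reversible, there is a smooth quadratic $f\in\cF_s$ such that $\lim_{t\to\infty}\E\|\theta^\e_t-\theta_*\|^2\ge c\e$ for all $\e\le1$.
\end{itemize}
\end{corollary}

\begin{proof}
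Let $C_g(v):=\E\langle g(Y_0),g(Y_v)\rangle$. By \eqref{eq:tv}, $\int_0^\infty|C_g|\le4\tau\|g\|_\infty^2$. Hence Proposition~\ref{prop:upper} applies with $\Gamma(T)=\|g\|_\infty\sqrt{8\tau T}$. This proves the first claim of (i). The second follows from the last sentence of Proposition~\ref{prop:lower}, by the pigeonhole principle in $t$ and then in $\e$.

For the targets $f_\omega$, formula \eqref{eq:z} gives
\begin{equation}\label{eq:cov}
\rho(\e;V,f_\omega)^2\le\lim_{t\to\infty}\E\|\theta^\e_t\|^2=\e\int_0^\infty\exp(-\e v)\,C_{g_\omega}(v)\dd v .
\end{equation}
As $\e\to0$, the integral tends to $\operatorname{avar}(V,g_\omega)/2$. So (i) implies the lower bound in (ii), and \eqref{eq:avg} gives the upper bound.

If $V$ is reversible, then $P_{v/2}$ is self-adjoint, so $C_{g_\omega}(v)\ge0$. The integral in \eqref{eq:cov} is then at least its value at $\e=1$. By Proposition~\ref{prop:lower} with $\e=1$, that value is at least $c$ for some $\omega$. This proves (iii).
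\end{proof}

Both index processes in the experiments of \citet{Jin} are reversible. Part (iii) shows why the benefit of slow mixing cannot appear within that class.

\section{Stochastic gradient processes with decreasing learning rate}\label{sec:dec}

We now study \eqref{eq:sgpd} with a deterministic initial value and the following schedules.

\begin{assumption}\label{as:mu}
The function $\mu:[0,\infty)\to(0,\infty)$ is continuously differentiable, non-decreasing, and unbounded, and $\mu'(t)\le\mu(t)/2$ for all large $t$.
\end{assumption}

This covers the slowly varying schedules in Assumption~4 of \citet{Jin}, and also all power laws. The optimal error turns out to follow the current learning rate.

\begin{theorem}\label{thm:dec}
Let Assumption~\ref{as:mu} hold, let $A\ge A_0$, and let $\tau_0\le\tau<\infty$.
\begin{itemize}
\item[(i)] For all large $t$ and every $V\in\cV_\tau$,
\[
\sup_{f\in\cF_s}\ \max_{t\le t'\le t+1}\E\big[1\wedge\|\xi_{t'}-\theta_*\|\big]\ge cR(1/\mu(t),\tau).
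\]
\item[(ii)] For the tour process, every $f\in\cF_s$, and all large $t$,
\[
\|\xi_t-\theta_*\|_{L^2}\le CR(1/\mu(t),\tau).
\]
\item[(iii)] For every $V\in\cV_\tau$ and $f\in\cF_s$, we have $\|\xi_t-\theta_*\|_{L^2}=O(\mu(t)^{-1/2})$. For every $V\in\cV_\tau$, there is a smooth quadratic $f\in\cF_s$ with
\[
\limsup_{t\to\infty}\ \mu(t)^{1/2}\,\E\big[1\wedge\|\xi_t-\theta_*\|\big]\ge c\tau^{-\gamma/2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Choose $t_0$ such that $\mu(t_0+\cdot)$ is admissible. The shifted process $(V_{\beta(t_0)+v})_{v\ge0}$ has the same law as $V$, so Propositions~\ref{prop:upper} and~\ref{prop:lower} apply from time $t_0$ on. Moreover, $\mu(t)=O(\exp(t/2))$. Hence $\exp(-t)=o(1/\mu(t))$, while $R(1/\mu(t),\tau)\ge1/\mu(t)$.

The variable $\xi_{t_0}$ is bounded, because $g$ is bounded and $f$ is strongly convex. So the first term in Proposition~\ref{prop:upper} is negligible. The choices of $\Gamma$ in the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main} then give (ii) and the first claim of (iii).

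For the targets $f_\omega$, we have $\|\xi_{t_0}\|\le\|\xi_0\|+1$. Thus $\xi_t$ differs by at most $\exp(t_0-t)(\|\xi_0\|+1)$ from the solution restarted at zero at time $t_0$. Proposition~\ref{prop:lower} now gives (i). Its last sentence, the pigeonhole principle, and the monotonicity of $\mu$ give the second claim of (iii).
\end{proof}

The bound of \citet[Section~4]{Jin} contains the term $(1-\mu(t/2)/\mu(t))^{1/2}$. For $\mu(t)=(\log(t+2))^r$, this term has order $(\log t)^{-1/2}$ for every $r>0$. Part (iii) shows that the true worst-case order is $(\log t)^{-r/2}$, for each of their index processes with $p<d$.

\section{Conclusions and outlook}\label{sec:concl}

We have determined, up to constants, how far the error of the stochastic gradient process can be reduced by the choice of index process. For a fixed uniformly ergodic process of roughness $p<d$, the worst-case error has order $\sqrt\e$. The best constant has order $\tau^{-\gamma/2}$, so it improves as the mixing requirement is relaxed. The improvement ends at order $\e$ up to the dimension $2(s+p)$, and at order $\e^{(2s+d)/(2d-2p)}$ above it.

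Several questions remain open. Our optimal processes with finite $\tau$ have jumps, and we have not shown that continuous paths attain the same trade-off. The lower bound excludes $p\ge d$, and hence Brownian motion in dimensions one and two. Our constants are not optimized in $d$, and we have treated only uniformly distributed data. Finally, we analyze the exact flow. It would be useful to know which discretizations preserve the gain, and at what cost in gradient evaluations.

\end{document}
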